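# Private Evolution Converges at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Evolution (PE) builds differentially private (DP) synthetic data by letting sensitive points vote on candidates proposed by a public variation API. For $n$ points in $\mathbb R^d$ and a Gaussian API, González, Fanti and Ramdas bounded its expected 1-Wasserstein error by $\tilde O(d(n\varepsilon)^{-1/d})$. McMillan, Talwar and Zhou improved the exponent to $1/k$ when the API is confined to a $k$-dimensional set. We strengthen both results. With a decreasing variation degree, PE has error $O((n\varepsilon)^{-1/d})$ on every dataset for $d\ge3$, with an absolute constant and under pure DP. This is the minimax rate. The same algorithm attains the exponent $1/k$ as soon as the *data* are $k$-dimensional, even if the API is isotropic. For such data, a class-conditional version of PE has error $\tilde O((d/(n\varepsilon))^{1/k})$ under pure DP. We show that this is optimal among all mechanisms up to logarithmic factors, including its dependence on $d$.

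## 1 Introduction

A synthetic dataset released under differential privacy [1] can be analyzed any number of times at no further privacy cost. Private Evolution, due to Lin et al. [2], produces one without training a model. It maintains a population of synthetic points. In each round a public API proposes variations of the population, every sensitive point votes for its nearest candidate, and the next population is drawn from the noisy vote counts.

González, Fanti and Ramdas [3] gave the first convergence proof that applies to arbitrary datasets. On a convex domain of diameter $D$ in $\mathbb R^d$, their version of PE is $(\varepsilon,\delta)$-DP and has error $\tilde O\big(dD(\sqrt{\log(1/\delta)}/(n\varepsilon))^{1/d}\big)$. McMillan, Talwar and Zhou [4] replaced the exponent by $1/k$, assuming that all outputs of the API lie in a set of doubling dimension $k$ that contains the data.

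These results leave two questions. Is PE less accurate in the worst case than mechanisms designed for the Wasserstein distance? Can it exploit low-dimensional structure that the API knows nothing about? We show that the answers are no and yes, respectively.

**Theorem 1 (Informal).** *Let $\Omega\subset\mathbb R^d$ be convex and compact with diameter $D$, and let $3\le k\le d$. With isotropic Gaussian variations, the following expected $W_1$ errors are achieved under pure $\varepsilon$-DP.*

1. *Algorithm 1 has error $O\big(D(n\varepsilon)^{-1/d}\big)$ on every dataset.*
2. *Algorithm 1 has error $O\big(\frac dk D(\frac{d}{n\varepsilon})^{1/k}\big)$ on $k$-dimensional datasets.*
3. *Algorithm 2 has error $\tilde O\big(D(\frac{d}{n\varepsilon})^{1/k}\big)$ on $k$-dimensional datasets, without knowing $k$.*

*On a Euclidean ball, no $\varepsilon$-DP mechanism improves the first bound by more than a constant factor, or the third by more than logarithmic factors.*

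**Contributions.**

- We prove a convergence theorem for PE in general metric spaces (Theorem 2). It has no logarithmic factors in $n$, and its exponent is the dimension of the dataset. The evolution rounds select by clipping and renormalizing, as in practice.
- We recover the rate of [4] without their assumption on the range of the API. For $k\ge3$ we also remove the logarithms in $n$ and reduce their prefactor $\lambda$, the effective rank of the API, to $1+\lambda/k$ (Corollary 1).
- We show that voting within randomly hashed classes removes the polynomial prefactor for the Gaussian API (Theorem 3). We give a matching lower bound under pure DP (Proposition 1).

The table compares the rates under $(\varepsilon,\delta)$-DP for unit diameter and $k\ge3$, omitting the dependence on $\delta$.

| Setting | Earlier bound for PE | This paper |
|---|---|---|
| Gaussian API, any data | $\tilde O(d(n\varepsilon)^{-1/d})$ [3] | $O((n\varepsilon)^{-1/d})$ |
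| Gaussian API, $k$-dimensional data | $\tilde O(d(n\varepsilon)^{-1/d})$ [3] | $O\big(\frac dk(\frac{\sqrt d}{n\varepsilon})^{1/k}\big)$; with classes, $\tilde O\big((\frac{\sqrt d}{n\varepsilon})^{1/k}\big)$ |
| API of effective rank $\lambda$ | $\tilde O\big(\lambda(\frac{\sqrt\lambda}{n\varepsilon})^{1/k}\big)$ if data and API are $k$-dimensional [4] | $O\big((1+\frac\lambda k)(\frac{\sqrt\lambda}{n\varepsilon})^{1/k}\big)$ if the data are $k$-dimensional |

## 2 Preliminaries

Throughout, $(\Omega,\rho)$ is a metric space of diameter at most $D$, and $S\in\Omega^n$ is the sensitive dataset. We assume $n\ge2$, $0<\varepsilon\le1$ and $0\le\delta<1$.

**Definition 1 (Differential privacy [1]).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\varepsilon\mathbb P[\mathcal A(\bar S)\in E]+\delta$ for every event $E$ whenever $\bar S$ is obtained by replacing one point of $S$. Pure DP is the case $\delta=0$.

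**Definition 2 (Distances).** Let $\mathcal F$ be the set of 1-Lipschitz functions $\Omega\to[-D,D]$. For signed measures, $\mathrm{BL}(\mu,\nu)=\sup_{f\in\mathcal F}\int f\,d(\mu-\nu)$. For probability measures this equals $W_1(\mu,\nu)$, the least value of $\mathbb E\rho(X,Y)$ over couplings of $X\sim\mu$ and $Y\sim\nu$.

**Definition 3 (Dimension of a dataset).** Let $k>0$, $\Delta\ge D$ and $u_{\min}=\Delta(n\varepsilon)^{-1/k}$. The dataset $S$ is *$(k,\Delta)$-dimensional* if, for every $u\in[u_{\min},\Delta]$, it is covered by at most $(\Delta/u)^k$ closed balls of radius $u$ centered in $S$.

By comparing volumes, every dataset in $\Omega\subset\mathbb R^d$ is $(d,3D)$-dimensional. If $\Omega$ has doubling dimension $k$, every dataset is $(k,4D)$-dimensional. Nothing is required below the scale $u_{\min}$, so the definition also allows data that are merely close to a low-dimensional set.

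**Notation.** Datasets are lists, and $\mu_S$ is the empirical measure of $S$. For a list $V$, put
$$\rho(x,V)=\min_i\rho(x,V[i]),\qquad Q(V)=\int\rho(x,V)\,d\mu_S(x).$$
The histogram $\mathrm{NN}(S,V)$ gives index $i$ the fraction of $S$ whose nearest entry is $V[i]$, with ties going to the smallest index. We write $\Pi$ for the Euclidean projection onto a closed convex $\Omega$. The letter $C$ denotes absolute constants that may change between occurrences, and $C_k=C\max\{1,(k-2)^{-5}\}$. The cost of composing $t\ge1$ queries is
$$\Lambda_\delta(t)=\min\{t,\sqrt{t\log(e/\delta)}\},\qquad\Lambda_0(t)=t.$$
*Unit noise* is a centered Laplace or Gaussian variable $Z$ of variance 1. An algorithm calibrated with $\Lambda_\delta(t)$ uses Laplace noise if $\Lambda_\delta(t)=t$ and Gaussian noise otherwise. In both cases $Z$ is symmetric, $\mathbb E|Z|\le1$, $\mathbb P[Z\ge\frac12]\ge0.24$, and $\mathbb P[|Z|>y]\le2e^{-y}$.

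## 3 Background: Variation APIs and Prior Theory

Practical APIs take a *variation degree* that controls how far a variation lies from its input [2]. We model it by a scale $r$.

**Definition 4 (Scaled API).** Let $\gamma\in(0,1]$ and let $v\ge2$ be an integer. A family $(\mathrm{Var}_r)_{0<r\le D}$ of public randomized maps is a *scaled $(\gamma,v)$-API* for $S$ if the following hold for all $z\in\Omega$ and all $r$.

- (A1) $\mathrm{Var}_r(z)$ is a list of $v$ points of $\Omega$, one of which is $z$.
- (A2) If $x\in S$ and $\rho(x,z)\ge r$, then $\mathbb E\rho(x,\mathrm{Var}_r(z))\le\rho(x,z)-\gamma r$.
- (A3) Every entry $z'$ of $\mathrm{Var}_r(z)$ satisfies $\mathbb E\rho(z,z')\le r$.

Each call uses fresh randomness. Conditions (A1) and (A2) are a single-scale form of the contraction property in [3]. As in [4], we use (A2) only at one point $z$ of the current population that is nearest to $x$. The APIs of both papers fit the definition.

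**Lemma 1.**

*(a) Let $\Omega\subset\mathbb R^d$ be convex and compact, $\eta=r/(\sqrt\pi d)$, and $g_1,g_2\sim\mathcal N(0,I_d)$ independent. The Gaussian API $\mathrm{Var}_r(z)=(z,\Pi(z+\eta g_1),\Pi(z+\eta g_2))$ is a scaled $(\frac1{2\pi d},3)$-API.*

*(b) Let $\Omega\subset\mathbb R^d$, $\lambda\ge1$ and $0<c\le2$. Suppose that, given $z$ and $\eta$, we can sample $z'\in\Omega$ such that $\mathbb E\|z'-z\|^2=\eta^2$ and*
$$\mathbb P\big[\langle z'-z,x-z\rangle\ge\eta\sqrt{c/\lambda}\,\|x-z\|\big]\ge\tfrac13\quad\text{for all }x\in S.$$
*Then $\mathrm{Var}_r(z)=(z,z')$ with $\eta=\frac r3\sqrt{c/\lambda}$ is a scaled $(\frac c{18\lambda},2)$-API.*

The hypothesis of (b) follows directly from "reachability with effective rank $\lambda$" as defined in [4], where $c$ is an absolute constant.

**Limitations of the earlier analyses.** Both [3] and [4] prove a recursion $\Gamma_{t+1}\le(1-\gamma)\Gamma_t+\mathrm{err}$ for $\Gamma_t=\mathbb EW_1(\mu_S,\mu_{S_t})$, where $S_t$ is the population. The term $\mathrm{err}$ is the cost of adding noise and resampling. It is bounded over the whole range of the API, so the dimension of that range becomes the exponent. It is also charged in every round, which produces the prefactor $1/\gamma$.

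The next proposition shows how much room there is for improvement. It and Lemma 1 are proved in Appendix D.

**Proposition 1 (Lower bound).** *Let $\Omega$ be a Euclidean ball of diameter $D$ in $\mathbb R^d$, let $k\in\{1,\dots,d\}$, and let $\mathcal A$ be $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/10$. Put $d_0=d$ if $\delta=0$, and $d_0=1$ otherwise. Then some $(k,2D)$-dimensional $S\in\Omega^n$ has*
$$\mathbb EW_1(\mu_S,\mu_{\mathcal A(S)})\ge\frac D{3200}\min\Big\{1,\Big(\frac{d_0}{n\varepsilon}\Big)^{1/k}\Big\}.$$

## 4 Optimal Convergence of Private Evolution

### 4.1 PE with a decreasing variation degree

The algorithm runs in phases, numbered downwards from $J$ to $1$. From one phase to the next, the variation degree halves and the population grows.

> **Algorithm 1: PE with a decreasing variation degree**
>
> **Input:** $S$, a scaled $(\gamma,v)$-API, integers $J,\ell\ge1$, and a number $m\ge J^3$.
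>
> 1. Put $r_j=2^{j-J}D$, $m_j=\lfloor m/j^3\rfloor$ and $\sigma_j=1/(4vm_j)$. Let $S_0$ be any $m_J$ points chosen independently of $S$.
> 2. For $j=J,\dots,1$, perform $j\ell$ rounds. Counting rounds by $t=1,\dots,T$ across all phases, round $t$ is:
>    - $V_t\leftarrow$ the concatenation of $\mathrm{Var}_{r_j}(z)$ over $z\in S_{t-1}$;
>    - $\hat\mu_t\leftarrow\mathrm{NN}(S,V_t)$ and $\tilde\mu_t\leftarrow\hat\mu_t+\sigma_jZ$, where $Z$ has i.i.d. unit noise entries;
>    - $\mu'_t\leftarrow(\tilde\mu_t)_+/\|(\tilde\mu_t)_+\|_1$, or uniform if the denominator is zero;
>    - $S_t\leftarrow m_j$ independent draws from $V_t$ with probabilities $\mu'_t$.
> 3. Return $\mathrm{Release}(S_T,1/(4vm))$.
>
> **Release$(V,\sigma)$:** Form $\tilde\mu=\mathrm{NN}(S,V)+\sigma Z$. Find a probability measure $\mu'$ on $V$ that minimizes $\mathrm{BL}(\mu',\tilde\mu)$. Return $n$ independent draws from $\mu'$.

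**Comparison with practical PE.** Each round in Step 2 is a round of practical PE [2] with threshold zero. This is the selection rule used in the simulations of [3], and decreasing the variation degree is also done in [2]. The algorithms analyzed in [3, 4] instead solve the BL projection of [5], a linear program, in every round. We solve it once, at the end. The schedules for $m_j$ and $\sigma_j$ spend most of the privacy budget on the last phases.

**Main result.**

**Theorem 2 (Convergence of PE).** *Fix $k>2$ and $\Delta\ge D$, and set*
$$\ell=\Big\lceil\frac7\gamma\Big\rceil,\quad m=\frac{n\varepsilon}{24v\Lambda_\delta(\ell)},\quad B=\Big\lceil\frac{\ell\log_2(128v)}k\Big\rceil,\quad r_*=23B\Delta\Big(\frac vm\Big)^{1/k},\quad J=\Big\lfloor\log_2\frac D{r_*}\Big\rfloor.$$
*Run Algorithm 1 with these parameters, or return a fixed dataset if $J<1$. This procedure is $(\varepsilon,\delta)$-DP. If $S$ is $(k,\Delta)$-dimensional and the API is a scaled $(\gamma,v)$-API for $S$, then the output $S'$ satisfies*
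$$\mathbb EW_1(\mu_S,\mu_{S'})\le C_k\Big(1+\frac{\log v}{\gamma k}\Big)\,\Delta\,\Big(\frac{v^2\Lambda_\delta(1/\gamma)}{n\varepsilon}\Big)^{1/k}.$$

Substituting Lemma 1 gives the following. For part (a), take $(k,\Delta)=(d,3D)$ and use $d^{1/d}\le2$.

**Corollary 1.** *The expected error of Algorithm 1 is at most:*

- *(a) $CD(n\varepsilon)^{-1/d}$, for the Gaussian API, $d\ge3$, $\delta=0$ and every dataset;*
- *(b) $C_k\frac dk\Delta\big(\Lambda_\delta(d)/(n\varepsilon)\big)^{1/k}$, for the Gaussian API and $(k,\Delta)$-dimensional data with $2<k\le d$;*
- *(c) $C_k(1+\frac\lambda k)\Delta\big(\Lambda_\delta(\lambda)/(n\varepsilon)\big)^{1/k}$, for the API of Lemma 1(b) with $c$ an absolute constant, and $(k,\Delta)$-dimensional data with $k>2$.*

The constant $C_k$ is absolute for $k\ge3$. For two-dimensional data, taking $k=2+1/\log(e+n\varepsilon)$ gives the exponent $1/2$ up to logarithmic factors. The parameters $k$ and $\Delta$ enter the algorithm only through $J$, and privacy holds whether or not they describe $S$ correctly.

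*Proof sketch of Theorem 2.* The last vote recomputes all the weights, so during the evolution we follow only the distance from each sensitive point to the population. The API shrinks this distance. Selection can increase it by discarding the point's nearest candidate.

After clipping, the privacy noise gives every candidate a survival probability of at least $\theta=1/(128v)$. Over a block of $s$ rounds, consider the sensitive points whose nearest candidate survives every time, and weight each by the inverse of its survival probabilities. On average these points enjoy the full progress of the API. Their weighted measure is an unbiased estimate of $\mu_S$, with the variance of a sample of size about $\theta^sm$ in the last phase.

Distance to the population is a Lipschitz function. Progress therefore transfers from this sample to all of $S$, at a cost of order $\Delta(\theta^sm)^{-1/k}$. Both measures live on $S$, so only the dimension of $S$ matters. For $s\approx k/\log_2(1/\theta)$ the factor $\theta^{-s/k}$ is a constant, and the cost is paid once per block instead of once per round.

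Finally, candidates that receive no votes die out geometrically. The last population thus lies near $S$, which controls the noise in Release. Appendix B contains the full proof.

### 4.2 Optimal dependence on the ambient dimension

When $k\ll d$, a factor $d/k$ separates Corollary 1(b) from the pure-DP lower bound. On labeled data, PE is commonly run separately for each class [2]. We remove the factor by doing the same with artificial labels, obtained by locality-sensitive hashing as in private clustering [12, 13, 14]. Each class evolves a single synthetic point.

Let $\Omega\subset\mathbb R^d$ be convex and compact, and fix $z_0\in\Omega$. With absolute integer constants $C_1,C_2$ chosen in Lemma 8, put
$$L=\lceil\log_2n\rceil,\quad u_j=2^{-j}D,\quad K=16\sqrt{\log(2n)},\quad\bar d=d+C_1L,$$
$$P=8L^2+C_2\bar dL^2+1,\quad\sigma=\frac{3\Lambda_\delta(P)}{n\varepsilon},\quad\tau=2\sigma\log(4n^2P).$$
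A *noisy mass* is a fraction of $S$ plus $\sigma$ times fresh unit noise.

> **Algorithm 2: Conditional PE with hashed labels**
>
> 1. For $j=1,\dots,L$, draw $8L$ independent bits of the form $x\mapsto\lfloor\langle g,x\rangle/u_j+U\rfloor\bmod2$, with $g\sim\mathcal N(0,I_d)$ and $U\sim\mathrm{Unif}[0,1]$. The label of $x$ lists all $8L^2$ bits in order of increasing $j$. The *members* of a binary string are the points of $S$ whose labels begin with it.
> 2. Keep the empty string. For $i=1,\dots,8L^2$, examine both one-bit extensions of every kept string of length $i-1$. Keep those whose members have noisy mass at least $2\tau$. A kept string of length $8Lj$, with $j\ge1$, is a *class of level $j$*.
> 3. For each class, of level $j$ say, start at $z=z_0$. For $r=D,D/2,\dots$, as long as $r\ge Ku_j$, put $\eta=r/(8\bar d)$ and repeat $C_2\bar d$ times:
>    - draw two Gaussian variations $z_i=\Pi(z+\eta g_i)$, $i=1,2$;
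>    - let each member of the class vote for the nearer one;
>    - replace $z$ by the variation whose voters have the larger noisy mass.
> 4. Let $V$ list $z_0$ and the final point of every class. Return $\mathrm{Release}(V,\sigma)$.

**Theorem 3.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. For every $k>2$ and $\Delta\ge D$ such that $S$ is $(k,\Delta)$-dimensional, its output satisfies*
$$\mathbb EW_1(\mu_S,\mu_{S'})\le C_k\,\Delta\log^2(n)\Big(\frac{\Lambda_\delta(d)\log^4(nd)}{n\varepsilon}\Big)^{1/k}.$$

The proof is in Appendix C. For $\delta=0$ and integer $k\ge3$, Theorem 3 and Proposition 1 determine the minimax error over $(k,2D)$-dimensional datasets in a ball. It is $D\min\{1,(d/(n\varepsilon))^{1/k}\}$, up to logarithmic factors.

## 5 Conclusion

PE attains the worst-case minimax rate, and its exponent is governed by the dimension of the data even when the API is full-dimensional. With hashed class labels, it also attains the optimal dependence on the ambient dimension under pure DP, up to logarithms.

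**Limitations and future work.** Our constants are large and unoptimized, and we report no experiments. Algorithm 1 needs a bound on the dimension of the data to choose its stopping scale, and its analysis does not cover positive thresholds. We do not know whether the factor $d/k$ is necessary for Algorithm 1. For $\delta>0$, a factor $d^{1/(2k)}$ remains between Theorem 3 and Proposition 1, in addition to logarithms.

## Appendix A. Related work

*Private evolution.* The closest works are [3] and [4], discussed in Section 3. The earlier analysis in [2] requires every sensitive point to be repeated many times. The loss of candidates through vote splitting is described in [4, 11]. In response, [4] gives a geometry-aware selection rule, with a guarantee for large, well-separated clusters and a warm start. That guarantee and the accompanying failure examples concern the maximum distance from the data to the output, whereas we study $W_1$.

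*Theory of DP synthetic data.* The worst-case exponent $1/d$ is known to be optimal [6], and it is attained without logarithms on the cube by a partition-based mechanism [5]. Corollary 1(a) shows that PE achieves it too. Data on an affine subspace are treated in [9], and instance-optimal density estimation in [10].

Two recent mechanisms other than PE obtain the exponent $1/k$ for nonlinear data. He [7] works on $[0,1]^d$ with the Euclidean metric and assumes covering numbers at most $Ar^{-k}$ for $(A/(n\varepsilon))^{1/k}\le r\le1$. The resulting pure-DP error is
$$O_k\big(d^{3/2}(Ad\log(n\varepsilon)/(n\varepsilon))^{1/k}\big).$$
Such data are $(k,2\sqrt dA^{1/k})$-dimensional, so Theorem 3 saves a factor $d$ at the price of logarithmic factors. Zare Moayedi et al. [8] work in $\ell_\infty$. Their constant depends on a packing constant for neighborhoods of the data, which is at least exponential in $d$. They prove that the exponent is sharp and leave the optimal dependence on $d$ open. Theorem 3 and Proposition 1 answer the Euclidean version of that question up to logarithms. That some dependence on $d$ is unavoidable is already noted in [4].

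*Techniques.* Inverse-probability weighting is due to Horvitz and Thompson [16], and Lemma 3 is the classical multiscale argument going back to [17]. The BL projection and the use of unequal privacy budgets across scales come from [5]. The opening triangle inequality of Lemma 6 follows [3, 5]. Hashing the data and then locating a private center in each heavy bucket is an idea from [12, 13, 14]. Our hash is the parity of the one in [15], and a sum of the form (4) appears in [7]. Lemma 8 is a drift argument in the style of [18], and Proposition 1 is a packing argument in the style of [19].

## Appendix B. Proof of the main result

Write $\kappa=\min\{1,k-2\}$ and $\theta=1/(128v)$, and define
$$F_t(a)=\mathbb E\int(\rho(x,S_t)-a)_+\,d\mu_S(x).$$
The function $F_t$ is nonincreasing, and $\mathbb EQ(S_t)\le a+F_t(a)$. The lemmata used below are proved in Section B.1.

*Proof of Theorem 2.* By the definitions of $B$ and $m$, it suffices to bound the error by $C\kappa^{-5}r_*$. If $J<1$, then $D<2r_*$ and there is nothing to prove.

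Assume $J\ge1$. Put $r_0=2^{-J}D\in[r_*,2r_*)$, so that $r_j=2^jr_0$. Since $2^J\le D/r_*\le m^{1/k}$, we have $m\ge4^J\ge J^3$. Hence $m_j\ge\max\{1,m/(2j^3)\}$. The population never shrinks, so $|V_t|\le vm_j$ throughout phase $j$.

**Privacy.** A round of phase $j$ has $3/(n\sigma_j)\le j^{-3}\varepsilon/(2\Lambda_\delta(\ell))$. The release has $3/(n\sigma)=\varepsilon/(2\Lambda_\delta(\ell))$. Since $\ell\ge7$,
$$1+\sum_jj\ell\cdot j^{-6}\le1+\sum_jj\ell\cdot j^{-3}\le2\ell.$$
Lemma 2 now gives $(\varepsilon,\delta)$-DP for either type of noise.

**One phase.** Let $s=\lceil k/\log_2(128v)\rceil$ and $h_*=r_*/B=23\Delta(v/m)^{1/k}$. Then $Bs\ge\ell$ and $\theta^{-s}\le128v\cdot2^k$. As $k>2$,
$$\frac{\theta^{-s}}m\Big(\frac\Delta{h_*}\Big)^k\le128\Big(\frac2{23}\Big)^k\le1.\tag{1}$$
Divide phase $j$ into at most $jB$ blocks of at most $s$ rounds, with endpoints $t_0<t_1<\cdots$. Put $h_j=r_j/(2jB)$. Then
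$$u_{\min}\le h_*\le\frac{2^{j-1}}jh_*\le h_j\le\Delta.$$
Let $e_j$ be the error term of Lemma 5 for $M=m_j$ and $h=h_j$. Put $a_i=r_j+2ih_j\le2r_j$ and $b_i=a_i+3r_j\le5r_j$. We claim that
$$\begin{aligned}F_{t_i}(b_i)&\le F_{t_0}(4r_j)+ie_j,\\F_{t_i}(a_i)&\le F_{t_0}(4r_j)+ie_j+3r_j(1-\gamma/5)^{t_i-t_0}.\end{aligned}\tag{2}$$
Both inequalities hold for $i=0$. The first follows by induction from Lemma 5 with $a=b=b_i$. The second then follows by induction from Lemma 5 with $(a,b)=(a_i,b_i)$.

We have $(1-\gamma/5)^{j\ell}\le e^{-7j/5}\le4^{-j}$ and $2r_j=4r_{j-1}$. At the last time $t$ of the phase, (2) therefore gives
$$F_t(4r_{j-1})\le F_{t_0}(4r_j)+A_j,\qquad\text{where }A_j=3r_j4^{-j}+jBe_j.$$
Stopping a block early in the first line of (2) also gives $F_t(5r_j)\le F_{t_0}(4r_j)+A_j$ at every time $t$ of the phase, including $t_0$.

**All phases.** By (1) and $j/2^{j-1}\le1$,
$$\frac{4\theta^{-s}}{m_j}\Big(\frac\Delta{h_j}\Big)^k\le8j^3\Big(\frac j{2^{j-1}}\Big)^{2+\kappa}\le64j^6\,2^{-j(2+\kappa)}.$$
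Since $jBh_j=2^{j-1}r_0$, we get $jBe_j\le36\kappa^{-1}r_0\,j^32^{-j\kappa/2}$. Thus $\sum_jA_j\le C\kappa^{-5}r_0$. Initially $F_0(4r_J)=F_0(4D)=0$. Combining the phases, we find that at every time $t$ of phase $j$, including its start,
$$\mathbb EQ(S_t)\le5r_j+\sum_{i=1}^JA_i\le C\kappa^{-5}r_j.\tag{3}$$

**The population stays near the data.** Let $G_t=\mathbb E\int\rho(z,S)\,d\mu_{S_t}(z)$, and consider a round $t$ of phase $j$. By Lemma 4(a), outside an event of probability at most $1/m_j$,
$$\mu'_t[i]\le2\hat\mu_t[i]+2\sigma_j(Z_i)_+\quad\text{for all }i.$$
A candidate is at least as close to $S$ as it is to any of its voters. Together with (A1), this gives
$$\sum_i\hat\mu_t[i]\rho(V_t[i],S)\le Q(V_t)\le Q(S_{t-1}).$$
By (A3), $\mathbb E\sum_i\rho(V_t[i],S)\le vm_j(G_{t-1}+r_j)$. The noise is independent of $V_t$, and $\mathbb E(Z_i)_+\le\frac12$. Therefore
$$G_t\le2\,\mathbb EQ(S_{t-1})+\tfrac14(G_{t-1}+r_j)+D/m_j\le\tfrac14G_{t-1}+C\kappa^{-5}r_j.$$
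The last step uses (3) and $D/m_j\le2j^3r_0\le8r_j$. The scale drops by at most a factor 2 between consecutive rounds, and $G_0\le D=r_J$. By induction, $G_t\le C\kappa^{-5}r_j$ in phase $j$, with a larger absolute constant.

**Release.** Apply Lemma 6 conditionally on $V=S_T$, with $\sigma=1/(4vm)$. Here $\sigma\ge1/(n\varepsilon)$, $\sigma|V|\le\frac18$ and $\Delta\sigma^{1/k}\le r_0$. We obtain
$$\mathbb EW_1(\mu_S,\mu_{S'})\le\mathbb EQ(S_T)+G_T+C\kappa^{-1}r_0\le C\kappa^{-5}r_*.\qquad\square$$

### B.1 Lemmata used in the proof

In Lemmata 3, 5 and 6, the dataset $S$ is $(k,\Delta)$-dimensional with $k>2$.

**Lemma 2 (Privacy).** *Consider adaptively chosen histograms in which each sensitive point adds $1/n$ to at most one bin. Suppose that the bin depends only on that point, public randomness and earlier outputs. Add i.i.d. unit noise, multiplied by a predetermined $\sigma_t$, to histogram $t$. With Laplace noise, the transcript is $\varepsilon$-DP if $\sum_t\frac3{n\sigma_t}\le\varepsilon$. With Gaussian noise, it is $(\varepsilon,\delta)$-DP if $\sum_t(\frac3{n\sigma_t})^2\le\varepsilon^2/\log(e/\delta)$.*

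*Proof.* The sensitivities are $2/n$ in $\ell_1$ and $\sqrt2/n$ in $\ell_2$. The Laplace noise has scale $\sigma_t/\sqrt2$, so histogram $t$ is $\frac{2\sqrt2}{n\sigma_t}$-DP, and these losses add [1].

With Gaussian noise, histogram $t$ is $(n\sigma_t)^{-2}$-zCDP. These parameters add under adaptive composition, and $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP [20]. Here $\varrho\le\varepsilon^2/(9\log(e/\delta))$, so the privacy loss is at most $\varepsilon/9+2\varepsilon/3$. $\square$

**Lemma 3 (Chaining on the data).** *For each $h\in[u_{\min},\Delta]$ there is a map $\pi:S\to S$ with $\rho(x,\pi(x))\le h$ and the following property. If $\xi$ is a random signed measure on $S$ with $\sum_{A\in\mathcal P}\mathbb E\xi(A)^2\le w$ for every partition $\mathcal P$ of $S$, then*
$$\mathbb E\sup_{f\in\mathcal F}\int f\circ\pi\,d\xi\le\frac8\kappa\,h\sqrt{w(\Delta/h)^k}.$$

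*Proof.* Let $I\ge0$ be the least integer with $2^Ih\ge D$. For $i<I$, take a $2^ih$-cover $X_i\subset S$ of size at most $(\Delta/(2^ih))^k$. Let $X_I$ be a single point of $S$. Let $\pi=\pi_0$ send $x$ to a nearest point of $X_0$. Let $\pi_{i+1}(x)$ be a point of $X_{i+1}$ nearest to $\pi_i(x)$, with fixed tie-breaking.

The function $f\circ\pi_i-f\circ\pi_{i+1}$ is constant on each fiber of $\pi_i$ and is bounded by $2^{i+1}h$. By Cauchy–Schwarz, the sum of $\mathbb E|\xi(A)|$ over these fibers is at most $\sqrt{|X_i|w}$. Telescoping bounds the expected supremum by
$$D\sqrt w+\sum_{i<I}2^{i+1}h\sqrt{w(\Delta/(2^ih))^k}\le\Big(1+\frac2{1-2^{-\kappa/2}}\Big)h\sqrt{w(\Delta/h)^k},$$
where we used $D\le\Delta\le h(\Delta/h)^{k/2}$. By concavity, $1-2^{-\kappa/2}\ge\kappa(1-2^{-1/2})\ge2\kappa/7$. $\square$

**Lemma 4 (Selection).** *Consider a round that draws $M$ points, with $\sigma=1/(4vM)$ and $|V|\le vM$. Condition on the past and on $V$, and let $\Sigma=\|\tilde\mu_+\|_1$.*

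*(a) $\mathbb P[|\Sigma-1|>\frac12]\le1/M$.*

*(b) On an enlarged probability space there are independent Bernoulli variables $I_i$ and an event $\mathcal E$ with $\mathbb P[\mathcal E^c]\le3/M$ such that, on $\mathcal E$, every $V[i]$ with $I_i=1$ is selected. The means $p_i=\mathbb EI_i$ satisfy $p_i\ge\theta$ and $\hat\mu[i](1-p_i)\le3/M$.*

*Proof.* (a) We have $|\Sigma-1|\le\sigma\sum_i|Z_i|$. The right side has mean at most $\frac14$ and variance at most $\sigma/4$. Chebyshev's inequality bounds the probability by $4\sigma\le1/M$.

(b) Given $\tilde\mu$, extend the $M$ draws to an infinite i.i.d. sequence of indices, and take an independent $N\sim\mathrm{Poisson}(M\Sigma/3)$. Let $I_i$ indicate that $i$ occurs among the first $N$ draws, and let $\mathcal E=\{N\le M\}$. When $\Sigma\le\frac32$, Chebyshev's inequality gives $\mathbb P[N>M\mid\tilde\mu]\le2/M$. With (a), this yields $\mathbb P[\mathcal E^c]\le3/M$.

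Given $\tilde\mu$, the counts of the indices among the first $N$ draws are independent Poisson variables with means $M(\hat\mu[i]+\sigma Z_i)_+/3$. The $i$-th mean depends only on $Z_i$. Hence the $I_i$ remain independent after averaging over $Z$, and
$$p_i=1-\mathbb E\exp\big(-M(\hat\mu[i]+\sigma Z_i)_+/3\big).$$
Restricting to $Z_i\ge\frac12$ gives $p_i\ge0.24(1-e^{-1/(24v)})\ge\theta$. If $y=\hat\mu[i]>0$, Markov's inequality gives
$$y(1-p_i)\le y\,\mathbb P[\sigma Z_i\le-y/2]+ye^{-My/6}\le\sigma+\frac6{eM}\le\frac3M.\qquad\square$$

**Lemma 5 (Progress over a block).** *Suppose that rounds $t_0+1,\dots,t_0+s'$, where $s'\le s$, use scale $r$, population size $M\ge|S_{t_0}|$ and noise level $1/(4vM)$. Let $r\le a\le b\le5r$, $h\in[u_{\min},\Delta]$ and $q=(1-\gamma/5)^{s'}$. Then*
$$F_{t_0+s'}(a+2h)\le qF_{t_0}(a)+(1-q)F_{t_0}(b)+\frac9\kappa\,h\sqrt{\frac{4\theta^{-s}}M\Big(\frac\Delta h\Big)^k}.$$

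*Proof.* Take $t_0=0$ and put $w=4\theta^{-s}/M$. Let $I_{t,i}$, $p_{t,i}$ and $\mathcal E_t$ be given by Lemma 4 in round $t$. Let $i_t(x)$ be the index for which $x$ votes. Define
$$\omega_0(x)=1,\qquad\omega_t(x)=\omega_{t-1}(x)\frac{I_{t,i_t(x)}}{p_{t,i_t(x)}},\qquad d\nu_t=\omega_t\,d\mu_S.$$
These weights appear only in the analysis. They satisfy $0\le\omega_t\le\theta^{-t}$. Given the past and $V_t$, the mean of $\omega_t(x)$ is $\omega_{t-1}(x)$.

*The weighted measure is close to $\mu_S$.* Fix $A\subset S$, and let $c_i=\nu_{t-1}(A\cap\{i_t=i\})$. Then $c_i\le\theta^{-(t-1)}\hat\mu_t[i]$. The martingale $\nu_t(A)$ has increment $\sum_ic_i(I_{t,i}/p_{t,i}-1)$. By Lemma 4(b), the conditional variance of this increment is
$$\sum_ic_i^2\,\frac{1-p_{t,i}}{p_{t,i}}\le\frac{3\theta^{-t}}M\,\nu_{t-1}(A).$$
Taking expectations and summing over $t$ gives $\mathbb E(\nu_{s'}(A)-\mu_S(A))^2\le w\,\mu_S(A)$. By Lemma 3, the variable $\Xi=\sup_{f\in\mathcal F}\int f\circ\pi\,d(\mu_S-\nu_{s'})\ge0$ satisfies
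$$\mathbb E\,\Xi\le\frac8\kappa\,h\sqrt{w(\Delta/h)^k}.$$

*The weighted points make progress.* Let $H_t=\mathcal E_1\cap\dots\cap\mathcal E_t$, and define
$$\phi_t(a)=\mathbb E\Big[\mathbf 1_{H_t}\int(\rho(x,S_t)-a)_+\,d\nu_t\Big],$$
so that $\phi_0=F_0$. On $\mathcal E_t$, if $\omega_t(x)>0$ then the nearest candidate of $x$ is selected, and $\rho(x,S_t)=\rho(x,V_t)$. Make this substitution, bound $\mathbf 1_{H_t}$ by $\mathbf 1_{H_{t-1}}$, and condition on the past and $V_t$. This gives
$$\phi_t(a)\le\mathbb E\Big[\mathbf 1_{H_{t-1}}\int(\rho(x,V_t)-a)_+\,d\nu_{t-1}\Big].$$
Now condition on the past alone. Write $R=\rho(x,S_{t-1})$ and $R'=\rho(x,V_t)$, so that $R'\le R$ by (A1). Suppose $R>a$. Then $(R'-a)_+\le\frac{R'}R(R-a)$, and $\mathbb ER'\le R-\gamma r$ by (A2). Moreover $\frac{R-a}R\ge\frac{\min\{R,b\}-a}{5r}$. Hence
$$\mathbb E(R'-a)_+\le\Big(1-\frac\gamma5\Big)(R-a)_++\frac\gamma5(R-b)_+.$$
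This also holds for $R\le a$, where the left side is zero. Thus $\phi_t(a)\le(1-\frac\gamma5)\phi_{t-1}(a)+\frac\gamma5\phi_{t-1}(b)$. The case $a=b$ gives $\phi_t(b)\le\phi_{t-1}(b)$. Iterating,
$$\phi_{s'}(a)\le qF_0(a)+(1-q)F_0(b).$$

*Transfer to all of $S$.* The random function $f=(\rho(\cdot,S_{s'})-a-h)_+$ lies in $\mathcal F$. Since $\pi$ moves points by at most $h$,
$$\int(\rho(x,S_{s'})-a-2h)_+\,d\mu_S\le\int f\circ\pi\,d\mu_S\le\Xi+\int(\rho(x,S_{s'})-a)_+\,d\nu_{s'}.$$
Use this bound on $H_{s'}$, and the bound $D$ on its complement. The complement has probability at most $\min\{1,3s/M\}\le\sqrt w$. Finally, $D\sqrt w\le h\sqrt{w(\Delta/h)^k}$. $\square$

**Lemma 6 (Release).** *If $\sigma\ge1/(n\varepsilon)$ and $\sigma|V|\le1$, then $S'=\mathrm{Release}(V,\sigma)$ satisfies*
$$\mathbb EW_1(\mu_S,\mu_{S'})\le Q(V)+2\sigma\sum_i\rho(V[i],S)+C\kappa^{-1}\Delta\sigma^{1/k}.$$

*Proof.* Put $h=\Delta\sigma^{1/k}\in[u_{\min},\Delta]$ and $\hat\mu=\mathrm{NN}(S,V)$. Moving each point to its nearest candidate shows that $W_1(\mu_S,\hat\mu)\le Q(V)$. By the choice of $\mu'$, we have $W_1(\hat\mu,\mu')\le2\,\mathrm{BL}(\hat\mu,\tilde\mu)$.

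Let $y_i\in S$ be nearest to $V[i]$. The measure $\xi=\sigma\sum_iZ_i\delta_{y_i}$ meets the hypothesis of Lemma 3 with $w=\sigma^2|V|\le\sigma$. Replacing each $V[i]$ by $\pi(y_i)$ gives
$$\mathbb E\,\mathrm{BL}(\hat\mu,\tilde\mu)\le\sigma\sum_i\big(\rho(V[i],S)+h\big)+8h/\kappa.$$

For the sampling step, draw $n$ independent pairs from an optimal coupling of $\mu'$ and $\mu_S$. This produces $S'$ together with an i.i.d. sample $S''$ from $\mu_S$, and $\mathbb EW_1(\mu_{S'},\mu_{S''})\le\mathbb EW_1(\mu',\mu_S)$. Lemma 3 with $\xi=\mu_{S''}-\mu_S$ and $w=1/n\le\sigma$ gives $\mathbb EW_1(\mu_{S''},\mu_S)\le2h+8h/\kappa$. The triangle inequality completes the proof. $\square$

## Appendix C. Proof of Theorem 3

*Proof.* **Privacy.** Step 2 consists of $8L^2$ histograms. Classes of the same level have disjoint members, so their votes in one round form a single histogram. There are $L$ levels, each with at most $L$ scales and $C_2\bar d$ rounds per scale. Including the release, there are at most $P$ histograms, and Lemma 2 applies.

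**Accuracy.** Since $P\le CdL^3$, we have $\tau\le C\Lambda_\delta(d)\log^4(nd)/(n\varepsilon)$. It therefore suffices to bound the error by $C\kappa^{-1}L^2\Delta\tau^{1/k}$. We may assume $\tau\le1$. Note that $\tau\ge2L\sigma$ and $\sigma\ge1/(n\varepsilon)$.

Couple the algorithm with a *truncated run*, in which every noise term of Steps 2 and 3 is clipped to $[-\tau/2,\tau/2]$. The truncated run has three properties.

- Every kept string of positive length has true mass at least $3\tau/2$.
- Every string of true mass at least $3\tau$ is kept, as are all its prefixes.
- The winner of each vote in Step 3 has at least one voter. Otherwise its noisy mass would be at most $\tau/2$, and that of the loser at least $\tau$.

By the first property, each histogram in these steps has at most $2n$ bins. The two runs thus differ with probability at most $2nP\cdot2e^{-\tau/(2\sigma)}=1/n$. The same property gives $\sigma|V|\le\sigma+2L\sigma/(3\tau)\le1$.

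Apply Lemma 7(a), and then Lemma 8 to each of the at most $nL$ classes. With probability at least $1-3/n$, the two runs agree and the following holds. Every class of level $j$ has diameter at most $u_j$, and its final point lies within $4Ku_j$ of one of its members. Work on this event.

Let $N_j$ be the number of strings of length $8Lj$ that have a member. Let $j(x)$ be the largest level of a class containing $x$, or $0$ if there is none. Then
$$\rho(x,V)\le5Ku_{j(x)}=5K\Big(u_L+\sum_{j=1}^Lu_j\mathbf 1\{j(x)<j\}\Big).$$
By the second property, $\mu_S\{x:j(x)<j\}\le\min\{1,3\tau N_j\}$. By the first, there are at most $\min\{N_j,1/\tau\}$ classes of level $j$. Consequently,
$$Q(V)+2\sigma\sum_i\rho(V[i],S)\le5Ku_L+2\sigma D+CK\sum_{j=1}^Lu_j\min\{1,\tau N_j\}.\tag{4}$$

Put $u_*=38L^{3/2}\Delta\tau^{1/k}$. The terms with $u_j<u_*$ contribute at most $2u_*$ to the last sum. For $u_j\ge u_*$, Lemma 7(b) applies and gives $\tau\,\mathbb EN_j\le e(u_*/u_j)^k$. As $k>2$, these terms contribute at most $2eu_*$ in expectation.

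The quantities $u_L$, $\sigma D$, $\Delta\sigma^{1/k}$ and $D/n$ are all at most $\Delta\tau^{1/k}$. Use Lemma 6 on the good event and the bound $D$ off it. The expected error is at most $C\kappa^{-1}Ku_*\le C\kappa^{-1}L^2\Delta\tau^{1/k}$. $\square$

**Lemma 7 (Hashing).**

*(a) With probability at least $1-1/n$, for every $j$, any two points of $S$ that share their first $8Lj$ bits are within distance $u_j$.*

*(b) If $h=u_j/(38L^{3/2})\ge u_{\min}$, then $\mathbb EN_j\le e(\Delta/h)^k$.*

*Proof.* (a) Let $\|x-y\|>u_j$, and consider one bit of level $j$. Given $t=\langle g,x-y\rangle/u_j$, the bit separates $x$ from $y$ with probability $\mathrm{dist}(t,2\mathbb Z)\ge(1-\cos\pi t)/\pi$. The variable $t$ is centered Gaussian with variance at least 1, so $\mathbb E\cos\pi t\le e^{-\pi^2/2}$. The bit therefore agrees on $x$ and $y$ with probability at most $0.69<2^{-1/2}$. All $8L$ bits of level $j$ agree with probability at most $n^{-4}$. Take a union bound over the pairs and the $L\le n$ levels.

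(b) Split $S$ into at most $(\Delta/h)^k$ parts, each inside a ball of radius $h$. For a part $A$, the Gaussian maximal inequality gives $\mathbb E\max_{x,y\in A}\langle g,x-y\rangle\le2h\sqrt{2\log n}$. Because of the uniform shift, a bit of level $i$ is nonconstant on $A$ with probability at most $2h\sqrt{2\log n}/u_i$. Over the first $8Lj$ bits, these probabilities sum to at most $32Lh\sqrt{2\log n}/u_j\le1$.

Each nonconstant bit at most doubles the number of prefixes occurring in $A$. The bits are independent and $1+p\le e^p$, so the expected number of prefixes is at most $e$. Sum over the parts. $\square$

**Lemma 8 (Evolution within a class).** *There are absolute integers $C_1,C_2$ with the following property. Suppose that the members of a class of level $j$ have diameter at most $u=u_j$, and that the winner of every vote has at least one voter. Then for any fixed member $x$, the final point $z$ satisfies $\|z-x\|\le4Ku$ with probability at least $1-Ln^{-4}$.*

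*Proof.* Consider one round at scale $r\ge Ku$, and condition on the past. Let $R$ and $R'$ be the distances from $x$ to the current point before and after the round. Write $x-z=R\mathbf e$ for a unit vector $\mathbf e$. With $y$ ranging over the members, define
$$\alpha=\max_{i=1,2}\langle g_i,\mathbf e\rangle,\qquad\chi=\|g_1\|^2+\|g_2\|^2,\qquad\zeta=\max_y\frac{|\langle y-x,z_1-z_2\rangle|}{\eta u}.$$
For every $y$,
$$\|x-z_1\|^2-\|x-z_2\|^2=\|y-z_1\|^2-\|y-z_2\|^2+2\langle y-x,z_1-z_2\rangle.$$
Take $y$ to be a voter for the winner. Since $\Pi$ is nonexpansive and fixes $x$,
$$R'^2\le\min_i\|x-z_i\|^2+2\eta u\zeta\le R^2-2\eta R\alpha+\eta^2\chi+2\eta u\zeta.$$
Put
$$X=-\alpha+\frac\chi{16\bar d}+\frac\zeta K,\qquad\bar X=|\alpha|+\frac\chi{16\bar d}+\frac\zeta K.$$
The inequality $R'\le(R'^2+a^2)/(2a)$ with $a=\max\{R,r\}$ gives
$$R'\le R+\eta X\quad\text{if }R\ge r,\qquad R'\le r+\eta\bar X\quad\text{if }R<r.\tag{5}$$

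We use Gaussian concentration [21, Theorem 5.5]: a $b$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2b^2/2}$. Each variable $\langle y-x,z_1-z_2\rangle/(\eta u)$ is $\sqrt2$-Lipschitz in $(g_1,g_2)$, and it has mean zero by symmetry. Hence $\mathbb E\zeta\le2\sqrt{\log(2n)}=K/8$, and
$$\mathbb EX\le-\frac1{\sqrt\pi}+\frac18+\frac18<-0.3.$$
The variable $\zeta$ is also $\sqrt2$-Lipschitz, so $\mathbb Ee^{3\zeta/K}\le e^{3/8+9/K^2}$. In addition, $\mathbb Ee^{3\chi/(16\bar d)}=(1-\frac3{8\bar d})^{-d}\le\frac85$ and $\mathbb Ee^{3|\alpha|}\le C$. Hölder's inequality gives $\mathbb Ee^{\bar X}\le C_0$ for an absolute constant $C_0\ge1$.

Let $\beta=1/(10C_0)$. Since $e^{\beta t}\le1+\beta t+\beta^2e^{|t|}$ and $|X|\le\bar X$, we have $\mathbb Ee^{\beta X}\le1-\beta/5$. Put $Y=(R-r)_+/\eta$, and define $Y'$ likewise from $R'$. In both cases of (5),
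$$\mathbb Ee^{\beta Y'}\le(1-\beta/5)e^{\beta Y}+C_0.$$

Suppose that scale $r$ starts with $R\le4r$, so that $Y\le24\bar d$. Take $C_2=120$. After $C_2\bar d$ rounds, $\mathbb Ee^{\beta Y}\le1+5C_0/\beta$. By Markov's inequality, the scale ends with $R>2r$ with probability at most $(1+5C_0/\beta)e^{-8\beta\bar d}$. This is at most $n^{-4}$ if $C_1$ is large enough.

The first scale starts with $R\le D=r$. Ending a scale with $R\le2r$ is exactly the starting condition for the next one. There are at most $L$ scales and the last has $r<2Ku$, which proves the claim. If no scale is run, then $R\le D<Ku$ already. $\square$

## Appendix D. Remaining proofs

*Proof of Lemma 1.* In both parts (A1) is immediate. For (A3), the expected displacement is at most $\eta\sqrt d\le r$ in (a) and at most $\eta\le r$ in (b). For (A2), write $x-z=R\mathbf e$ with $\|\mathbf e\|=1$ and $R\ge r$. Let $R'=\rho(x,\mathrm{Var}_r(z))$. Since $R'\le(R'^2+R^2)/(2R)$, it suffices to prove $\mathbb ER'^2\le R^2-2\gamma rR$.

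(a) Let $g$ be whichever of $g_1,g_2$ has the larger inner product with $\mathbf e$. The maximum of two independent standard normals has mean $1/\sqrt\pi$ and second moment 1. Hence $\mathbb E\langle g,\mathbf e\rangle=1/\sqrt\pi$ and $\mathbb E\|g\|^2=d$. As $\Pi$ is nonexpansive,
$$\mathbb ER'^2\le R^2-\frac{2\eta R}{\sqrt\pi}+\eta^2d=R^2-\frac{2rR-r^2}{\pi d}\le R^2-\frac{rR}{\pi d}.$$

(b) We have $R'^2\le R^2-2R\langle z'-z,\mathbf e\rangle_++\|z'-z\|^2$. Therefore
$$\mathbb ER'^2\le R^2-\tfrac23R\eta\sqrt{c/\lambda}+\eta^2\le R^2-\frac{c\,rR}{9\lambda}.\qquad\square$$

*Proof of Proposition 1.* By scaling, let $\Omega$ be the unit ball, so that $D=2$. Put $q=\lfloor d_0/\varepsilon\rfloor$, $M=\lceil n/q\rceil$ and $r=M^{-1/k}/10$. Write $n=n_1+\dots+n_M$ with $1\le n_i\le q$.

By comparing volumes, the ball of radius $\frac12$ in a $k$-dimensional subspace contains points $c_1,\dots,c_M$ at mutual distance at least $5r$. Draw $x_i$ independently and uniformly from the $d$-dimensional balls $\mathbb B(c_i,r)$. Let $S$ contain $n_i$ copies of $x_i$.

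Every such $S$ is $(k,4)$-dimensional. For $u<4r$, the $M\le(4/u)^k$ points $x_i$ form a cover. For $4r\le u\le2$, a maximal $(u/2)$-separated subset of the $c_i$ has at most $(1+2/u)^k\le(4/u)^k$ elements, and the corresponding $x_i$ form a $u$-cover. For $u>2$, one ball suffices.

Let $\nu=\mu_{\mathcal A(S)}$ and $\psi_i=\min\{\nu(\mathbb B(x_i,r/20)),n_i/n\}$. In any coupling of $\mu_S$ and $\nu$, at most $\psi_i$ of the mass at $x_i$ travels a distance of at most $r/20$. Thus
$$W_1(\mu_S,\nu)\ge\frac r{20}\Big(1-\sum_i\psi_i\Big).$$
Let $\nu^{(i)}$ be the output measure when $x_i$ is replaced by an independent copy. This changes at most $q$ records. Group privacy, applied conditionally on both datasets, gives
$$\mathbb E\psi_i\le e^{q\varepsilon}\,\mathbb E\nu^{(i)}(\mathbb B(x_i,r/20))+qe^{q\varepsilon}\delta\,\frac{n_i}n.$$
The measure $\nu^{(i)}$ is independent of $x_i$ and has the same law as $\nu$. A fixed point $z$ lies in $\mathbb B(x_i,r/20)$ with probability at most $20^{-d}\mathbf 1\{z\in\mathbb B(c_i,2r)\}$. The balls $\mathbb B(c_i,2r)$ are disjoint. For either value of $d_0$, it follows that
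$$\sum_i\mathbb E\psi_i\le e^{q\varepsilon}20^{-d}+qe^{q\varepsilon}\delta\le\frac e{20}+\frac e{10}<\frac12.$$
Some realization of $S$ therefore has expected error at least $r/40=M^{-1/k}/400$. Since $M\le\max\{1,4n\varepsilon/d_0\}$ and $D=2$, the claim follows. $\square$
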